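# On the Best Background Drift for Cusp Location Estimation in Perturbed Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion process with drift $a|x-\vartheta|^\kappa+h(x)$, where $a>0$ and $0<\kappa<\frac12$, and with noise level $\varepsilon\to0$ is observed on $[0,T]$. It starts to the left of an interval containing the unknown cusp $\vartheta$. For a fixed smooth positive $h$, Kutoyants obtained the optimal rate $\varepsilon^{2/(1+2\kappa)}$. We determine how far this rate can be improved by choosing the known function $h$, which may depend on $\varepsilon$. Accuracy is measured at a fixed confidence level above $\frac12$, uniformly in $\vartheta$. No bounded measurable $h$ allows a rate better than
$$
\left(\varepsilon^{3+3\kappa+2\kappa^2}\,|\ln\varepsilon|^{-\kappa}\right)^{\frac1{(1+\kappa)(1+\kappa+2\kappa^2)}} .
$$
If $T$ exceeds an explicit travel time, a small periodic $h$ attains this rate, including the logarithm. For the same $T$ we also find the best rate among functions $h$ with a fixed Lipschitz constant. It is slower by a power of $\varepsilon$.

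## 1. Introduction

Suppose that we observe a trajectory $X^\varepsilon=(X_t,\,0\le t\le T)$ of the equation
$$
{\rm d}X_t=\big[a|X_t-\vartheta|^\kappa+h(X_t)\big]{\rm d}t+\varepsilon\,{\rm d}W_t,\qquad X_0=x_0, \tag{1}
$$
where $W$ is a Wiener process. The constants $a>0$, $\kappa\in(0,\frac12)$ and the *background drift* $h$ are known. The position $\vartheta$ of the cusp has to be estimated as $\varepsilon\to0$.

Kutoyants [8] studied this problem for a fixed bounded $h$ which has a bounded derivative and a positive lower bound. He showed that the maximum likelihood and Bayesian estimators converge at the rate $\varepsilon^{2/(1+2\kappa)}$, and that the Bayesian estimators attain the minimax bound. His result therefore cannot be improved by changing the estimator. The constant in his bound, however, is proportional to $h(\vartheta)^{2/(1+2\kappa)}$, because a system that moves slowly past the cusp reveals more about it. This suggests regarding $h$ as a static force field applied by the experimenter. How accurate can the estimation become under the best such field?

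There is a limit, because one field must serve all values of $\vartheta$. It has to hold the process near a point when the cusp is there, and let the process through when the cusp lies further on. We find this limit up to constant factors, provided that $T$ exceeds the time $T_0$ defined below. Apart from logarithms, which we also determine, the rates are the following powers of $\varepsilon$.

| Background drift | Exponent | Value for $\kappa=\frac14$ |
|---|---|---|
| fixed, smooth and positive [8] | $\dfrac2{1+2\kappa}$ | $\dfrac43$ |
| best with a fixed Lipschitz constant | $\dfrac{3-\kappa}{1+\kappa}$ | $\dfrac{11}5$ |
| best bounded measurable | $\dfrac{3+3\kappa+2\kappa^2}{(1+\kappa)(1+\kappa+2\kappa^2)}$ | $\dfrac{124}{55}$ |

For every $\kappa\in(0,\frac12)$ the three exponents are strictly increasing. The second is attained by a small negative constant. The third is attained by a periodic field in which each narrow barrier is immediately followed by a narrow well. The main difficulty is the lower bound in the last line, where $h$ may oscillate on any scale and with any amplitude.

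The estimation of a cusp location goes back to Prakasa Rao [13], and its general theory is in Ibragimov and Khasminskii [7, Chapter VI]. Ergodic diffusions were treated in [3] and signals in white noise in [2]. The survey [4] includes the small noise model with positive drift. In these works the experiment is given in advance.

Control of a diffusion for the purpose of estimating a regular parameter was considered by Lánská [9] and by Hooker, Lin and Rogers [6]. These works rely on Fisher information, which is infinite in (1). Lin, Martin and Yang [10] based optimal design for non-regular regression on Hellinger information. Pinsky [12] optimized a time-independent drift for a different criterion, the mean time needed to find a random target. We know of no earlier bound for (1) that is uniform in $h$.

We use the classical theory of one-dimensional diffusions [1, 14] and the two-point method [15]. The estimator in the main construction is a point at which all local residuals are small, an idea familiar from multiscale testing [5].

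## 2. Main result

We work under the following assumption.

**Condition $\mathcal C$.** *The constants $a>0$, $\kappa\in(0,\frac12)$ and $T>0$ are fixed, and $\vartheta\in\Theta=(\alpha,\beta)$, where $x_0<\alpha<\beta<\infty$. The function $h$ belongs to the class $\mathcal H$ of all bounded Borel functions. It may depend on $\varepsilon$, but not on $\vartheta$.*

No common bound is imposed on the functions in $\mathcal H$. Equation (1) has a weak solution, unique in law, and the laws for different $\vartheta$ are related by Girsanov's formula [11].

Fix $\gamma\in(0,\frac12)$. The accuracy available with the background $h$ is
$$
R_\varepsilon(h)=\inf\Big\{R>0:\ \sup_{\vartheta\in\Theta}{\bf P}_\vartheta\big(|\bar\vartheta-\vartheta|>R\big)\le\gamma\ \text{ for some estimator }\bar\vartheta\Big\}.
$$
Put
$$
q=1+\kappa+2\kappa^2,\qquad T_0=\frac{(\beta-x_0)^{1-\kappa}}{a(1-\kappa)},
$$
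$$
\varphi_\varepsilon=\big(\varepsilon^{3-\kappa}|\ln\varepsilon|^{1-\kappa}\big)^{\frac1{1+\kappa}},\qquad
\psi_\varepsilon=\big(\varepsilon^{3+3\kappa+2\kappa^2}|\ln\varepsilon|^{-\kappa}\big)^{\frac1{(1+\kappa)q}} .
$$
Here $T_0$ is the time in which the system with $\varepsilon=0$ and $h=0$ reaches a cusp placed at $\beta$. The positive constants $c,C$ may change from line to line. They depend on $a,\kappa,T,x_0,\alpha,\beta,\gamma$, but not on $h$ or $\varepsilon$.

First we keep the bound on the derivative assumed in [8] and give up positivity.

**Proposition 1.** *Let Condition $\mathcal C$ hold, and let $\mathcal H_1\subset\mathcal H$ consist of the functions with Lipschitz constant at most a fixed $H_1$. For all sufficiently small $\varepsilon$,*
$$
\inf_{h\in\mathcal H_1}R_\varepsilon(h)\ge c\,\varphi_\varepsilon .
$$
*If $T>T_0$, there are negative constants $h_\varepsilon\to0$ such that $R_\varepsilon(h_\varepsilon)\le C\varphi_\varepsilon$.*

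We prove this after the main theorem, which removes the restriction on $h$.

**Theorem 1.** *Let Condition $\mathcal C$ hold. For all sufficiently small $\varepsilon$,*
$$
\inf_{h\in\mathcal H}R_\varepsilon(h)\ge c\,\psi_\varepsilon . \tag{2}
$$
*If $T>T_0$, there are periodic functions $h_\varepsilon\in\mathcal H$, depending also on $\gamma$, such that $\sup_x|h_\varepsilon(x)|\to0$ and*
$$
R_\varepsilon(h_\varepsilon)\le C\,\psi_\varepsilon . \tag{3}
$$

By Chebyshev's inequality, (2) also gives $\sup_\vartheta{\bf E}_\vartheta(\bar\vartheta-\vartheta)^2\ge c\psi_\varepsilon^2$ for every $h\in\mathcal H$ and every estimator.

**Proof.** We begin with a change of scale. Put
$$
r=(\varepsilon^2/a)^{\frac1{1+\kappa}},\qquad Y_t=\frac{X_{tr^2/\varepsilon^2}-\alpha}{r},\qquad \theta=\frac{\vartheta-\alpha}r,\qquad g(y)=\frac{h(\alpha+ry)}{ar^\kappa}.
$$
Then, with a new Wiener process $\tilde W$,
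$$
{\rm d}Y_t=\big[|Y_t-\theta|^\kappa+g(Y_t)\big]{\rm d}t+{\rm d}\tilde W_t,\qquad Y_0=y_0=\frac{x_0-\alpha}r .
$$
The process is defined for all $t\ge0$ and is observed up to the time $N=aTr^{\kappa-1}$. The parameter lies in $(0,M)$, where $M=(\beta-\alpha)/r$. Thus $N\asymp M^{1-\kappa}\asymp|y_0|^{1-\kappa}\to\infty$.

Let $p=(1-\kappa)/\kappa>1$ and $L=(\ln N)^{1/(1+\kappa)}$. Define $\delta_N$ and $\lambda_N$ by
$$
N\delta_N^2\lambda_N^{2\kappa-2}=1,\qquad NL\lambda_N^p\delta_N^{1+2\kappa}=1. \tag{4}
$$
Solving these equations gives
$$
\delta_N^{2q}=N^{-1-2\kappa}L^{-2\kappa},\qquad \lambda_N^p=N^{-\sigma+o(1)},\qquad \sigma=\frac{1-2\kappa}{2q}.
$$
In particular, $r\delta_N\asymp\psi_\varepsilon$. We have $\delta_N\le N^{-1/2}$, $0<\sigma<\frac12$ and
$$
\sigma\Big(2+\frac1p\Big)=\frac{(1-2\kappa)(2-\kappa)}{2q(1-\kappa)}<1 .
$$
Consequently,
$$
\lambda_N+\frac{\delta_N}{\lambda_N}+\frac1{N\lambda_N^{2p+1}}=O(N^{-c}). \tag{5}
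$$
All estimates below are stated for sufficiently large $N$.

Introduce the odd increasing function $\Phi(x)=2\int_0^x|v|^\kappa{\rm d}v$ and the densities
$$
m(x)=\exp\Big(2\int_0^xg(v)\,{\rm d}v\Big),\quad s=\frac1m,\qquad m_\theta(x)=m(x)e^{\Phi(x-\theta)},\quad s_\theta=\frac1{m_\theta}.
$$
A constant factor in $m$ plays no role. We write $m[x,y]$, $m(I)$ and so on for integrals over intervals. By (5), $\Phi(x)-\Phi(x')=o(1)$ whenever $x=O(L)$ and $x-x'=O(\lambda_N)$. We use this fact without further comment.

**Lemma 1.** *On $(y_0,\infty)$ the measure $A\mapsto{\bf E}_\theta\int_0^N\mathbf 1_A(Y_t)\,{\rm d}t$ has a density $\mu_\theta$, and*
$$
\mu_\theta(x)\le m_\theta(x)\Big(2s_\theta[x,z]+\frac N{m_\theta[y_0,z]}\Big),\qquad z\ge x>y_0 .
$$

**Proof.** For a continuous $\phi$ with compact support in $(y_0,\infty)$, put
$$
f(y)=2\int_{-\infty}^y\phi(x)m_\theta(x)s_\theta[x,y]\,{\rm d}x .
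$$
Its derivative is bounded and locally Lipschitz, and the generator of $Y$ maps $f$ to $\phi$. Itô's formula gives $\mu_\theta=m_\theta G$, where $G(x)=2{\bf E}_\theta\, s_\theta[x,\max(x,Y_N)]$. The function $G$ is nonincreasing, and $G(x)\le2s_\theta[x,z]+G(z)$. Finally, $G(z)\,m_\theta[y_0,z]\le\int_{y_0}^z\mu_\theta\le N$. $\square$

Let $\tau_z$ be the hitting time of $z$, and let $\Lambda_z(A)=\int_0^{\tau_z}\mathbf 1_A(Y_t)\,{\rm d}t$.

**Lemma 2.** *Let $y_0\le y<z$, and let $A\subset[y_0,z]$ be an interval of positive length. Then*
$$
{\bf E}_\theta(\tau_z-\tau_y)=2\int_y^zs_\theta(v)\,m_\theta(-\infty,v]\,{\rm d}v,\qquad
{\bf E}_\theta\Lambda_z(A)=2\int_Am_\theta(x)\,s_\theta[x,z]\,{\rm d}x,
$$
*and ${\bf P}_\theta(\Lambda_z(A)\le t)\le3t/{\bf E}_\theta\Lambda_z(A)$ for all $t>0$.*

**Proof.** Since $g$ is bounded, $m_\theta$ is integrable at $-\infty$ and $s_\theta$ is not. The two equalities are the standard Green function formulas [1, Chapter II]. By the Ray–Knight theorem in natural scale [14, Chapter XI], the occupation density at time $\tau_z$ at any point $x\in[y_0,z)$ is exponentially distributed. Hence $\Lambda_z(A)/{\bf E}_\theta\Lambda_z(A)$ is an average, with nonrandom weights, of standard exponential variables. Jensen's inequality gives
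$$
{\bf P}_\theta(\Lambda_z(A)\le t)\le e\,{\bf E}_\theta e^{-\Lambda_z(A)/t}\le\frac e{1+{\bf E}_\theta\Lambda_z(A)/t}.\qquad\square
$$

***The lower bound.*** Suppose that for some $g$ and some $\delta\in(0,1)$ there is an estimator with
$$
{\bf P}_\theta\big(|\bar\theta-\theta|\ge\delta/2\big)\le\gamma\qquad\text{for all }\theta\in(0,M). \tag{6}
$$
Put $b=1-2\gamma$ and $\Delta(x)=|x-\delta|^\kappa-|x|^\kappa$. We have
$$
|\Delta(x)|\le\delta|x|^{\kappa-1},\qquad \int_{-\infty}^\infty\Delta(x)^2{\rm d}x=C\delta^{1+2\kappa}. \tag{7}
$$
By (6), the total variation distance between the laws of the observations under $\theta$ and $\theta+\delta$ is at least $b$. Girsanov's formula and Pinsker's inequality therefore give
$$
{\bf E}_\theta\int_0^N\Delta(Y_t-\theta)^2{\rm d}t\ge4b^2,\qquad 0<\theta\le M-1. \tag{8}
$$

Take $\delta=c_*\delta_N$ and define $\lambda$ by $N\delta^2\lambda^{2\kappa-2}=b^2/9$. Then $\lambda$ is a constant multiple of $\lambda_N$, and (4) yields
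$$
NL\lambda^p\delta^{1+2\kappa}=(3/b)^{1/\kappa}c_*^{q/\kappa}. \tag{9}
$$
We shall show that (6) is impossible for a small $c_*$. In this part, $c$ and $C$ do not depend on $c_*$. The threshold for $N$ may depend on $c_*$, but never on $g$.

The first consequence of (6) is that the process must be able to reach a distant cusp. Define
$$
F(v)=s(v)\int_{v-1/2}^vm(x)\min\{(v-x)^{-1/\kappa},M\}\,{\rm d}x .
$$

**Lemma 3.** *If (6) holds, then $\int_1^{M/2}F(v)\,{\rm d}v\le CMN$.*

**Proof.** Let $1\le\theta\le M-1$, and stop the observations at $\min(N,\tau_{\theta-\lambda})$. By (7), the Kullback–Leibler divergence between the stopped laws under $\theta$ and $\theta+\delta$ is at most $b^2/18$. Their total variation distance is thus at most $b/6$. It follows that $b\le b/6+{\bf P}_\theta(\tau_{\theta-\lambda}\le N)$. Lemma 2 with $A=[0,\theta-\lambda]$ now gives
$$
\iint_{0<x<v<\theta-\lambda}m(x)s(v)\,e^{-[\Phi(\theta-x)-\Phi(\theta-v)]}\,{\rm d}x\,{\rm d}v\le CN .
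$$
Integrate this inequality in $\theta$. Keep only the points with $1\le v\le M/2$, $v-x\le\frac12$ and $t=\theta-v\in[1,M/3]$. There the expression in square brackets is at most $4(v-x)t^\kappa$. Since $(v-x)^{-1/\kappa}\ge4$, we have
$$
\int_1^{M/3}e^{-4(v-x)t^\kappa}{\rm d}t\ge c\min\{(v-x)^{-1/\kappa},M\}.\qquad\square
$$

The second consequence is that the process must stay long near every possible cusp. Fix an integer $k$ with $k^{1+\kappa}-3k\ge2$, and put $D=(k+1)L$. For $1\le y\le M/2$ define
$$
I_y=[y-2\lambda,y+\lambda],\qquad Q(y)=m_y[0,y-\lambda],
$$
$$
\nu_y(x)=2m(x)\Big(2s_y[x,y+D]+\frac N{m_y[0,y+D]}\Big),\qquad u(y)=\min\Big\{1,\frac{\nu_y(I_y)}N\Big\}.
$$
If $\theta\in[y-\lambda,y]$, then $m_\theta\ge m_y$ and $s_\theta\le s_y$ everywhere, while $m_\theta\le2m$ on $I_y$. Lemma 1 gives two bounds which do not depend on $\theta$:
$$
\mu_\theta\le\nu_y\ \text{ on }I_y,\qquad \mu_\theta\le\frac{2Nm}{Q(y)}\ \text{ on }[y-\lambda,y]. \tag{10}
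$$
In particular, $\mu_\theta(I_y)\le Nu(y)$.

**Lemma 4.** *If (6) holds, $1\le y\le M/2$ and $\lambda u(y)^{1/p}\le w\le\lambda$, then*
$$
Q(y)\le CN\delta^{1+2\kappa}\,\frac{m[y-w,y]}w, \tag{11}
$$
$$
u(y)\ge\frac{c\lambda}{N\delta^{1+2\kappa}}\ge\lambda^{p+1}. \tag{12}
$$

**Proof.** Let $\theta$ lie in the middle third of $[y-w,y]$. By (7), the time spent outside $I_y$ contributes at most $b^2/9$ to (8). Since $(2-2\kappa)/p=2\kappa$, the set $I_y\setminus[y-w,y]$ contributes at most
$$
Nu(y)\,\delta^2(w/3)^{2\kappa-2}\le b^2u(y)^{1-2\kappa}\le b^2 .
$$
Hence $\int_{y-w}^y\Delta(x-\theta)^2\mu_\theta(x)\,{\rm d}x\ge2b^2$. Insert the second bound of (10), average over $\theta$ and use (7). This gives (11).

The first bound of (10), with $w=\lambda$, gives in the same way $\nu_y(I_y)\ge c\lambda\delta^{-1-2\kappa}$. By (9), $\lambda/(N\delta^{1+2\kappa})$ is a constant multiple of $L\lambda^{p+1}$, which tends to zero. This proves (12). $\square$

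The next lemma connects the two consequences. A long stay near $y$ requires an obstacle to the right of $y$. That obstacle contributes to $F$, because the cusp may also lie just in front of it.

**Lemma 5.** *If (6) holds and $2\le y\le M/3$, then*
$$
u(y)\le C\lambda^p\delta^{1+2\kappa}\int_y^{y+D}\big[F(v)+F(v-2\lambda)\big]u(v)\,{\rm d}v . \tag{13}
$$

**Proof.** We first show that the second term of $\nu_y$ is negligible. Note that $\Phi(L)=\frac2{1+\kappa}\ln N$. By (11) with $w=\lambda$, and by (5),
$$
N^{-2}m(I_y)\le Q(y+L)\le N\,m(I_{y+L}).
$$
Applying this $k$ times, we get $m(I_{y+kL})\ge N^{-3k}m(I_y)$. Therefore
$$
m_y[0,y+D]\ge e^{\Phi(kL-2\lambda)}m(I_{y+kL})\ge N^{k^{1+\kappa}-3k}m(I_y)\ge N^2m(I_y).
$$
The second term thus contributes at most $2/N$ to $\nu_y(I_y)$, whereas $Nu(y)\ge N\lambda^{p+1}\to\infty$. It follows that
$$
Nu(y)\le8\int_{I_y}\int_x^{y+D}m(x)s_y(v)\,{\rm d}v\,{\rm d}x . \tag{14}
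$$
Put $w(v)=\lambda u(v)^{1/p}$. By (12) and (5), $Nw(v)^p\ge N\lambda^{2p+1}\to\infty$. Since $N\asymp M^{\kappa p}$, we have
$$
\lambda^{-1/\kappa}\le w(v)^{-1/\kappa}\le M .
$$
We split the integral in (14) into two parts.

*Case $v>y+2\lambda$.* Here $I_y\subset[0,v-\lambda]$, so $m(I_y)e^{-\Phi(v-y)}\le2Q(v)$. Apply (11) at the point $v$ with $w=w(v)$, and use $w^{-1}=\lambda^pu(v)w^{-1/\kappa}$. We obtain
$$
m(I_y)s_y(v)\le2s(v)Q(v)\le CN\lambda^p\delta^{1+2\kappa}F(v)u(v).
$$

*Case $v\le y+2\lambda$.* Here $v-x\le4\lambda$ and $s_y(v)\le2s(v)$. This part of the integral is therefore at most
$$
C\lambda^{p+1}\int_y^{y+4\lambda}F(v-2\lambda)\,{\rm d}v .
$$
By (12), $\lambda\le CN\delta^{1+2\kappa}u(v)$ throughout the last range of integration. Adding the two parts gives (13). $\square$

Now iterate (13) $n=\lfloor M/(4D)\rfloor$ times, starting from $y=2$. The integration variables are ordered and remain below $M/3$, and $u\le1$. By Lemma 3 and (9),
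$$
u(2)\le\frac{\big(C\lambda^p\delta^{1+2\kappa}MN\big)^n}{n!}\le\big(CNL\lambda^p\delta^{1+2\kappa}\big)^n\le\big(Cc_*^{q/\kappa}\big)^n .
$$
For small $c_*$ this is at most $2^{-n}$. But $u(2)\ge1/N$ by (12), and $n\ge N$ for large $N$. This contradiction excludes (6). Hence $R_\varepsilon(h)\ge c_*r\delta_N/2$, which proves (2).

***The upper bound.*** From now on $T>T_0$, $\delta=\delta_N$ and $\lambda=\lambda_N$. Let $\eta\in(0,\frac12)$ be so small that
$$
M'=(\eta N)^{1/(1-\kappa)}<|y_0|.
$$
Until $\eta$ is fixed, the constants $C$ do not depend on it, although the threshold for $N$ may. All estimates are uniform in $\theta\in(0,M)$.

**Lemma 6.** *If $\sup|g|=o(M^\kappa)$, then ${\bf P}_\theta\big(\tau_{\theta-M'}>\frac{T+T_0}{2T}N\big)\to0$.*

**Proof.** Apply Itô's formula to $f(y)=-(\theta-y)^{1-\kappa}/(1-\kappa)$ up to the time $\tau=\min(N,\tau_{\theta-M'})$. On $(-\infty,\theta-M']$ we have $f\le0$, $f''>0$ and $f'(y)=(\theta-y)^{-\kappa}\le (M')^{-\kappa}$. Also $-f(y_0)\le NT_0/T$. Hence
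$$
(1-o(1))\,\tau\le \frac{T_0}TN-\int_0^\tau f'(Y_t)\,{\rm d}\tilde W_t .
$$
The stochastic integral has variance at most $N$. $\square$

We now construct the background drift. Put $V=\lambda^{-1/3}$, define the period $P$ by $e^{\Phi(P)}=V$, and put $\rho=P\lambda^p$. Then $P\asymp L$. By (4) and (5),
$$
N\rho\asymp\delta^{-1-2\kappa},\qquad \rho V^2+\frac V{N\rho^2}=O(N^{-c}). \tag{15}
$$
Let $m$ be the continuous $P$-periodic function with
$$
m(x)=\begin{cases}\lambda/(\eta NV),&-3\lambda\le x\le-2\lambda\quad\text{(the barrier)},\\ 1/\lambda,&-\lambda\le x\le0\quad\text{(the well)},\\ \rho\,e^{-\Phi(x)},&\lambda\le x\le P-4\lambda,\end{cases}
$$
and with $\ln m$ affine on each of $[-4\lambda,-3\lambda]$, $[-2\lambda,-\lambda]$ and $[0,\lambda]$. Set $g=\frac12(\ln m)'$. Then $|g|\le C\lambda^{-1}\ln N=o(M^\kappa)$. The corresponding function $h_\varepsilon$ is periodic and tends to zero uniformly.

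Let $\mathcal B=[-4\lambda,-\lambda]+P\mathbb Z$ and $\mathcal W=[-2\lambda,\lambda]+P\mathbb Z$. We shall use two facts:

- $m\le\rho$ outside $\mathcal W$, and the integral of $m$ over a component of $\mathcal W$ is at most $3$;
- $s\le V/\rho$ outside $\mathcal B$, and the integral of $s$ over a component of $\mathcal B$ is at most $3\eta NV$.

Given $\theta$, move the origin by a multiple of $P$ so that $-5\lambda\le\theta<P-5\lambda$. Since $\Phi(\theta)+\Phi(P-\theta)\le\Phi(P)+o(1)$, the next barrier satisfies
$$
s_\theta[P-3\lambda,P-2\lambda]\ge\eta NVe^{-\Phi(P-\theta)}\ge\tfrac12\eta Ne^{\Phi(\theta)} .
$$
We can therefore choose $z\in[P-4\lambda,P-2\lambda]$ with
$$
s_\theta[P-4\lambda,z]=\tfrac12\eta Ne^{\Phi(\theta)}. \tag{16}
$$
The point $z$ enters the analysis only. The estimator will not use it.

**Lemma 7.** *For this background drift, ${\bf E}_\theta(\tau_z-\tau_{\theta-M'})\le C\eta N$.*

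**Proof.** Consider first the passage from $\theta-M'$ to $\theta$. Cover this interval by periods. Lemma 2 and the convexity of $\Phi$ on $[0,\infty)$ give
$$
{\bf E}_\theta(\tau_\theta-\tau_{\theta-M'})\le2\int_0^\infty\Sigma(v)\int_{-4\lambda}^{P-4\lambda}m(y-v)s(y)\,{\rm d}y\,{\rm d}v, \tag{17}
$$
where
$$
\Sigma(v)=\sum_{0\le i\le M'/P}e^{-[\Phi(iP+v)-\Phi(iP)]}\le e^{-\Phi(v)}+\frac1P\int_0^{M'}e^{-2vt^\kappa}{\rm d}t .
$$
Consequently,
$$
\int_0^\infty\Sigma\le C+\frac{C\eta N}P,\qquad \int_v^\infty\Sigma\le C+\frac{C}{Pv^p},\qquad\int_{\lambda/2}^\infty\Sigma\le\frac C\rho .
$$
Write $x=y-v$. We estimate the contributions to (17) separately, using (5) and (15).

*Case $v\le\lambda/\ln N$.* The bound on $g$ gives $m(x)s(y)\le C$. The contribution is at most $CP+C\eta N$.

*Case $\lambda/\ln N<v\le\lambda/2$.* The function $\ln m$ decreases at a rate of at most $\lambda^{-1}\ln(N\rho/\lambda)$. Hence $m(x)s(y)\le(N\rho/\lambda)^{1/2}$. The contribution is at most $N^{1+o(1)}(N\lambda^{p+1})^{-1/2}=o(N)$.

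*Case $v>\lambda/2$, $y\notin\mathcal B$.* The integral of $m$ over a period is at most $4$. The contribution is at most $CV/\rho^2=o(N)$.

*Case $v>\lambda/2$, $y\in\mathcal B$, $x\notin\mathcal W$.* If $v\le1/P$, then $m(x)\le2\rho/V$, and the contribution is at most $6\eta N\rho\cdot C/\rho\le C\eta N$. If $v>1/P$, we use $m(x)\le\rho$ and obtain at most $CNV\rho P^p=o(N)$.

*Case $v>\lambda/2$, $y\in\mathcal B$, $x\in\mathcal W$.* If both points lie in $[-2\lambda,-\lambda]$, then $m(x)s(y)\le1$, and the contribution is at most $C\lambda/\rho=o(N)$. Otherwise $x\in[-2\lambda,\lambda]-jP$ for some $j\ge1$, and $v\ge jP'$ with $P'=P-5\lambda$. Then
$$
\Phi(iP+v)-\Phi(iP)\ge\Phi(P')\big[(i+j)^{1+\kappa}-i^{1+\kappa}\big]\ge\Phi(P')\,j(i+j)^\kappa .
$$
The contribution of these pairs is at most
$$
C\eta NV\sum_{j\ge1,\ i\ge0}e^{-\Phi(P')j(i+j)^\kappa}\le C\eta NVe^{-\Phi(P')}\le C\eta N .
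$$

It remains to consider the passage from $\theta$ to $z$. For $-5\lambda\le\theta'\le P$ we have
$$
m_{\theta'}(-\infty,P-2\lambda]\le3\sum_{j\ge0}e^{-\Phi(\theta'+jP-\lambda)}+C\rho PV\le Ce^{-\Phi(\theta')}. \tag{18}
$$
Apply Lemma 2 once more. By (16) and (18), the interval $[P-4\lambda,z]$ contributes at most $C\eta N$. On $[\max(\theta,-\lambda),P-4\lambda]$ we have $s_\theta\le V/\rho$, so this interval contributes $o(N)$.

If $\theta<-\lambda$, there is also the interval $[\theta,-\lambda]$, over which $s_\theta$ has integral at most $4\eta NV$. By (18) with $\theta'=\theta+P$, we have $m_\theta(-\infty,-2\lambda]\le C/V$. Moreover, $m_\theta$ increases on $[-2\lambda,-\lambda]$. This interval therefore contributes at most $C\eta N+2\lambda^2$. $\square$

By Lemmas 6 and 7 and Markov's inequality, we can fix $\eta$ so that
$$
{\bf P}_\theta(\tau_z>N)\le\gamma/3. \tag{19}
$$

We next introduce a family $\mathcal J$ of intervals $J$, each with a time budget $t_J$. It consists of:

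- the intervals of a fixed grid of step $\delta$, with $t_J=c_1\delta^{-2\kappa}$;
- the left and right thirds of every well, with $t_J=c_1N$.

Call $J$ *filled* if $\int_0^N\mathbf 1_J(Y_t)\,{\rm d}t\ge t_J$. By Lemma 2 and (16), the mean occupation density before $\tau_z$ is at least $\frac12\eta Nm(x)e^{\Phi(\theta)}$ at every $x\le P-4\lambda$ with $|x-\theta|\le5\lambda$. There are two possibilities.

(a) If $\theta\ge2\lambda$, the grid interval $J$ containing $\theta$ satisfies ${\bf E}_\theta\Lambda_z(J)\ge\frac14\eta N\rho\delta\ge c\delta^{-2\kappa}$.

(b) If $\theta<2\lambda$, both outer thirds $J$ of the well $[-\lambda,0]$ satisfy ${\bf E}_\theta\Lambda_z(J)\ge\eta N/12$.

By Lemma 2 and (19), we can fix $c_1$ so small that the intervals named in (a) or (b) are filled with probability at least $1-2\gamma/3$.

Let $\sigma_J$ be the first moment at which the time spent in $J$ reaches $t_J$, or $N$ if this is earlier. Define the observable residuals
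$$
\xi_J(\theta')=t_J^{-1/2}\int_0^{\sigma_J}\mathbf 1_J(Y_t)\Big({\rm d}Y_t-\big[|Y_t-\theta'|^\kappa+g(Y_t)\big]{\rm d}t\Big).
$$
Call a point $\theta'$ of the closed parameter interval *accepted* if
$$
|\xi_J(\theta')|\le K\ln\Big(e+\frac{\operatorname{dist}(\theta',J)}{|J|}\Big)\qquad\text{for all }J\in\mathcal J .
$$
The accepted points form a closed set. Our estimator is the smallest of them, or the left endpoint if the set is empty.

Under ${\bf P}_\theta$, the variable $\xi_J(\theta)$ is the final value of a continuous martingale with quadratic variation at most $1$. Hence ${\bf P}_\theta(|\xi_J(\theta)|>x)\le2e^{-x^2/2}$. For each integer $i\ge0$, a bounded number of intervals satisfy $i\le\operatorname{dist}(\theta,J)/|J|<i+1$. We can therefore fix $K$ so that the true value is accepted with probability at least $1-\gamma/3$.

Suppose that the true value is accepted and that the intervals in (a) or (b) are filled. This event has probability at least $1-\gamma$. Let $\theta'$ be any accepted point, and put $d=|\theta'-\theta|$. If on one of those intervals $J$ the function $|x-\theta'|^\kappa-|x-\theta|^\kappa$ has constant sign and modulus at least $\omega$, then
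$$
\omega\sqrt{t_J}\le|\xi_J(\theta')-\xi_J(\theta)|\le C\ln(e+d/|J|). \tag{20}
$$

In case (a), if $d\ge3\delta$, we may take $\omega=(2^\kappa-1)(d/3)^\kappa$. Then (20) reads $(d/\delta)^\kappa\le C\ln(e+d/\delta)$, and so $d\le C\delta$.

In case (b), one of the two thirds is at distance at least $\lambda/6$ from $(\theta+\theta')/2$. On it, $|x-\theta'|-|x-\theta|$ has constant sign and modulus at least $\min(d,\lambda/3)$, while $|x-\theta|\le5\lambda$. We may thus take $\omega=c\lambda^{\kappa-1}\min(d,\lambda)$. By (4) and (20),
$$
\min(d,\lambda)\le C\delta\ln(e+3d/\lambda).
$$
Since $d\le M$ and $\delta\ln N=o(\lambda)$, this forces $d<\lambda$, and then $d\le C\delta$.

Thus $R_\varepsilon(h_\varepsilon)\le Cr\delta_N$. This proves (3) and completes the proof of Theorem 1. $\square$

**Proof of Proposition 1.** We use the same change of scale, under which $rL^{1-\kappa}N^{-1/2}\asymp\varphi_\varepsilon$. For $\ell>0$ put $U(x)=2\ell^\kappa x-\Phi(x)$. This function is odd, and its maximum on $[-\ell,\infty)$ is $U(\ell)=\frac{2\kappa}{1+\kappa}\ell^{1+\kappa}$.

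For the lower bound, take $\theta=M/2$ and move the origin to this point. Choose $\ell\asymp L$ by $U(\ell)=\frac12\ln N$. Choose $c_2\in(0,1)$ so that $|U(x)|\le\frac\kappa4\ln N$ for $|x|\le c_2\ell$. The function $g$ has Lipschitz constant at most $H_1T/N$. For $x,v=O(L)$ we therefore have
$$
\frac{m_\theta(x)}{m_\theta(v)}\le2e^{U(v)-U(x)}\qquad\text{whenever }\ (g(0)+\ell^\kappa)(x-v)\le0. \tag{21}
$$
Let $|x|\le c_2\ell$.

If $g(0)\ge-\ell^\kappa$, apply Lemma 1 with $z=C\ell$, where $C$ is so large that $U\le-\ln N$ on $[z-1,z]$. Bound $m_\theta[y_0,z]$ from below by $m_\theta[z-1,z]$. Then (21) gives $\mu_\theta(x)\le CLN^{1/2+\kappa/4}$.

If $g(0)<-\ell^\kappa$, apply Lemma 1 with $z=x$, and bound $m_\theta[y_0,x]$ from below by $m_\theta[-\ell-1,-\ell]$. On the last interval $U=-\frac12\ln N+o(1)$, so (21) gives the same estimate.

For $\delta=c_*L^{1-\kappa}N^{-1/2}$, it follows from (7) that the left side of (8) is at most
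$$
CLN^{1/2+\kappa/4}\delta^{1+2\kappa}+N\delta^2(c_2\ell)^{2\kappa-2}\le o(1)+Cc_*^2 .
$$
Hence (6) is impossible for a small $c_*$.

For the upper bound, choose $\ell\asymp L$ by $U(\ell)=2\ln N$, and take $g\equiv-\ell^\kappa$. Move the origin to the true value $\theta$, so that we may take $m_\theta=e^{-U}$. This function increases on $(-\infty,-\ell]$, and the drift is at least $c|y|^\kappa$ at every $y\le-2\ell$. Thus $s_\theta(y)m_\theta(-\infty,y]$ is at most $C|y|^{-\kappa}$ for $y\le-2\ell$, and at most $\ell+1$ on $[-2\ell,-\ell]$. It follows that
$$
{\bf E}_\theta(\tau_{-\ell}-\tau_{-M'})\le C\eta N,\qquad m_\theta(-\infty,-2\ell]\le m_\theta[-2\ell,-\ell]. \tag{22}
$$

By Lemma 2, the mean of $\Lambda_z([-2\ell,z])$ is at most $\ell^2$ for $z=-\ell$. For $z=-1$ it is at least
$$
m_\theta[-\ell-1,-\ell]\,s_\theta[-2,-1]=N^{2-o(1)} .
$$
In particular, ${\bf P}_\theta(\tau_{-1}\le N)\to0$. Choose $z\in(-\ell,-1)$ for which this mean equals $\eta N$. The second inequality in (22) gives ${\bf E}_\theta(\tau_z-\tau_{-\ell})\le2\eta N$. By Lemmas 2 and 6, we can fix $\eta$ and then $c_1$ so that the following event has probability at least $1-\gamma/2$: the observed path stays below $-1$ and spends a time of at least $c_1N$ in $[-2\ell,-1]$.

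On this event the observable nondecreasing function
$$
\theta'\longmapsto\int_0^N(\theta'-Y_t)_+^\kappa\,{\rm d}t-\big(Y_N-Y_0+\ell^\kappa N\big)
$$
equals $-\tilde W_N$ at $\theta'=\theta$. Its derivative is at least $cN\ell^{\kappa-1}$ for $|\theta'-\theta|<1$. Also, $|\tilde W_N|\le\sqrt{2N/\gamma}$ with probability at least $1-\gamma/2$. With probability at least $1-\gamma$, the function therefore has a unique zero, and this zero lies within $C\ell^{1-\kappa}N^{-1/2}$ of $\theta$. We take it as the estimator. $\square$

## 3. Discussion

The two equations (4) explain the form of $\psi_\varepsilon$. In the rescaled model, a barrier of width $\lambda$ starts to lose its effect when the cusp is further away than $\lambda^{-1/\kappa}$. With barriers a distance $L$ apart, the process can then have an occupation density of order $NL\lambda^p$ in front of each barrier and still reach the cusp in time. A cusp lying between two barriers is located from this density, which gives the second equation. A cusp lying on a barrier is rarely visited. It is located from the adjacent well, at distance $\lambda$, where the drift depends smoothly on the parameter. This gives the first equation. The lower bound shows that no other time-independent field improves on this balance.

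Both lower bounds hold for every $T>0$ and imply bounds for the quadratic risk. The upper bounds require $T>T_0$ and concern a fixed confidence level. We have not obtained sharp constants, limit distributions or convergence of moments for the optimal backgrounds.

Finally, the proof of (2) uses the fact that $h$ is a function of the current position only, as in [8]. Inputs depending on time or on the past of the trajectory, such as those in [6], form a larger class to which Theorem 1 does not apply.
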